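\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Exact Approximation Rate of Two-layer Sinusoidal Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov-Arnold theorem writes a continuous function of $n$ variables as a two-layer superposition of functions of one variable. Gleyzer, Nguyen, Ramakrishnan and Reinhardt \cite{gnrr} replaced these functions by sums of sinusoids with learnable frequencies and linearly spaced phases, and obtained a universal approximation theorem without a rate.

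We determine the rate. For every $n\ge2$ and $s>0$, the worst-case error of two-layer sinusoidal networks with $W$ parameters on the H\"older ball of smoothness $s$ has exact order $W^{-s/(n-1)}$. This is faster than the classical order $W^{-s/n}$. The upper bound holds in the uniform norm, with $(2n+1)^2$ hidden nodes, linearly spaced phases, and a first layer that does not depend on the target. The lower bound holds already in $L^1$, for any number of hidden nodes and unrestricted parameters. For $n\ge3$, the optimal order is also attained with all frequencies in $[0,2\pi]$. For $n=2$ and $s\le1$, four hidden nodes attain it up to a logarithm.
\end{abstract}

\section{Introduction}

Hilbert's thirteenth problem asked how far functions of several variables can be reduced to functions of fewer variables. For continuous functions, the work of Kolmogorov and Arnold gave a complete answer \cite{kolmogorov}. Every continuous $f$ on $I^n=[0,1]^n$ has the form
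\begin{equation}\label{eq:kart}
f(x)=\sum_{q=1}^{2n+1}\phi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big)
\end{equation}
with continuous inner functions $\psi_{pq}$ and outer functions $\phi_q$.

Neural network theory traded exact representation for approximation with a simple activation. Cybenko \cite{cybenko} proved density for sigmoidal networks, and K\r{u}rkov\'a \cite{kurkova} derived a version with two hidden layers from Kolmogorov's construction. For targets of smoothness $s$, Mhaskar \cite{mhaskar} obtained the error $O(W^{-s/n})$ with $W$ parameters. This order is optimal when the parameters depend continuously on the target \cite{dhm}. Up to logarithms, it is also a barrier for piecewise polynomial networks of fixed depth, however their parameters are chosen \cite{bmm,yar17}.

Faster rates are known for specially constructed activations \cite{mp}, and for deeper networks that combine the sine with ReLU or arcsine \cite{yz,yar21,zzzz}. In the latter constructions, the second activation cuts the domain into cells. Zhang et al.\ \cite{zzzz} identify this localization as the obstacle to using the sine alone. Qualitative limitations of small sine networks are studied in \cite{yar23}.

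Kolmogorov-Arnold networks (KANs) \cite{liu} use \eqref{eq:kart} as an architecture and learn the functions of one variable. Spline KANs achieve $O(W^{-2s/n})$ when their depth is allowed to grow \cite{wang}. Ni et al.\ \cite{ni} recently proved lower bounds for spline KANs and noted that Fourier variants need separate arguments. The sinusoidal KANs of \cite{sinekan,gnrr} have the form
\begin{equation}\label{eq:net}
F(x)=\sum_{q=1}^{Q}\sum_{j=0}^M B_{qj}\sin(\nu_jy_q+\gamma_j),\qquad
y_q=\sum_{p=1}^n\sum_{k=0}^N A_{pqk}\sin(\omega_kx_p+\varphi_k).
\end{equation}
The closest earlier result, \cite[Theorem 2]{gnrr}, states that these functions are dense in $C(I^n)$ when $Q=2n+1$. It gives no estimate for $N$ or $M$.

We show that the approximation order of the networks \eqref{eq:net} is exactly $W^{-s/(n-1)}$, and that a fixed number $Q$ of hidden nodes attains it. Table \ref{tb:rates} places this among the earlier results.

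\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Network & Layers & Error with $W$ parameters\\
\hline\hline
Smooth activation \cite{mhaskar} & $1$ & $O(W^{-s/n})$\\
\hline
Spline KAN \cite{wang} & growing & $O(W^{-2s/n})$\\
\hline
Sine and ReLU \cite{zzzz} & $L+2\ge3$ & $O(W^{-L})$ in the mean, for $s=1$\\
\hline
Sinusoidal KAN \cite{gnrr} & $2$ & density, no rate\\
\hline
Sinusoidal KAN (Theorem \ref{thm:main}) & $2$ & exact order $W^{-s/(n-1)}$\\
\hline
\end{tabular}
\caption{Approximation of functions of $n$ variables with smoothness $s$.}
\label{tb:rates}
\end{table}

Section 2 develops the tools in one variable. Section 3 proves the upper and lower bounds for two-layer networks. Section 4 treats bounded frequencies and networks with four hidden nodes. Section 5 discusses the scope of the results and what remains open.

\section{Sinusoidal Encoding Theorem in One Variable}

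Write $e(t)=\exp(2\pi it)$ and $\{t\}=t-\lfloor t\rfloor$. A \emph{sinusoidal sum of length $L$} is a function $\re\sum_{l=1}^Lc_l\exp(i\lambda_lt)$ with complex coefficients $c_l$, possibly zero, and real frequencies $\lambda_l$. For a prime $b\ge11$, put
\[
v_b(m)=\cos\big(m\arccos(1/b)\big),\qquad m\in\Z .
\]
The next theorem shows that one frequency can store $J$ values on a staircase with heights $v_b(m)$, and that short sinusoidal sums reproduce this staircase with exponential accuracy.

\begin{theorem}\label{thm:code}
Let $b\ge11$ be prime, let $J\ge1$ be an integer, and let $0<\tau<1/2$.
\begin{enumerate}
\item[(a)] For $m\ge1$, the number $b^mv_b(m)$ is an integer. For any $t_1,\dots,t_J\in\R$ there is $\lambda\in\Z$ such that
\[
|e(\lambda v_b(m))-e(t_m)|\le\pi/b,\qquad 1\le m\le J.
\]
If $t_m=0$ for all $m<a$, we can also arrange that $e(\lambda v_b(m))=1$ for $1\le m<a$.
\item[(b)] For any $u:\{1,\dots,J\}\to[-1,1]$ and any integer $\kappa\ge1$ there are $\lambda_1,\dots,\lambda_\kappa\in\Z$ such that
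\[
\Big|u(m)-\sum_{j=1}^\kappa2^{1-j}\cos(2\pi\lambda_jv_b(m))\Big|\le2^{-\kappa},\qquad1\le m\le J.
\]
\item[(c)] There are $C>0$ and $\rho\in(0,1)$, depending only on $\tau$, such that for all integers $L\ge1$ and $d$, some sinusoidal sum $V$ of length $2L+1$ satisfies
\[
|V(t)-v_b(\lfloor t\rfloor+d)|\le C\rho^L\quad\text{whenever }\dist(t,\Z)\ge\tau .
\]
\end{enumerate}
\end{theorem}

Storing data in a frequency is a known idea, related to Kronecker's theorem \cite{yz,yar21}. In particular, \cite{zzzz} fits finite sequences by $\sin(v\sin(mw))$. Part (a) is an explicit variant that also provides exact values on an initial segment.

We need two lemmas. The first smooths a staircase, and the second will let us prescribe the phases. Let $\sinc z=\sin(\pi z)/(\pi z)$, let $k_L$ be the probability density on $\R$ proportional to $\sinc^{2L}$, and write $S_L=S*k_L$.

\begin{lemma}\label{lem:smooth}
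Let $S:\R\to\mathbb C$ be bounded and measurable, with $S(t+1)=\exp(i\theta)S(t)$ for some real $\theta$. Then
\[
S_L(t)=\sum_{l\in\Z:\ |\theta+2\pi l|\le2\pi L}c_l\exp(i(\theta+2\pi l)t),\qquad|c_l|\le\sup|S|.
\]
If $S$ is affine on $(t-\tau,t+\tau)$, then $|S_L(t)-S(t)|\le C\rho^L\sup|S|$, where $C>0$ and $\rho\in(0,1)$ depend only on $\tau$.
\end{lemma}

\begin{proof}
The function $\exp(-i\theta t)S_L(t)$ is continuous and $1$-periodic. Its $l$th Fourier coefficient is that of $\exp(-i\theta t)S(t)$ multiplied by $\widehat{k_L}(\theta+2\pi l)$. The Fourier transform $\widehat{k_L}$ is bounded by $1$ and vanishes outside $[-2\pi L,2\pi L]$. This gives the expansion.

Set $\rho=\sup_{|z|\ge\tau}|\sinc z|$. Since $\int\sinc^2=1$, we have
\[
\int_{|z|\ge\tau}\sinc^{2L}\le\rho^{2L-2},\qquad
\int_\R\sinc^{2L}\ge\rho^L\,\big|\{z:\sinc^2z\ge\rho\}\big|.
\]
Hence $\int_{|z|\ge\tau}k_L\le C\rho^L$. In the integral $\int(S(t-z)-S(t))k_L(z)\,dz$, the part over $|z|<\tau$ vanishes because the integrand is odd there. The estimate follows.
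\end{proof}

\begin{lemma}\label{lem:phase}
Let $0<\alpha\le\pi/2$ and $N+1\ge2L$. Every sinusoidal sum with frequencies $\lambda_1,\dots,\lambda_L$ can be written as
\[
\sum_{k=0}^NA_k\sin\Big(\omega_kt+\frac{k\alpha}{N+1}\Big)
\]
with real $A_k$, where the $\omega_k\in\{0,|\lambda_1|,\dots,|\lambda_L|\}$ depend only on the list of frequencies.
\end{lemma}

\begin{proof}
If $0<\varphi'-\varphi<\pi$, then $\sin(u+\varphi)$ and $\sin(u+\varphi')$ span the same space as $\sin u$ and $\cos u$. Take $\omega_{2l-2}=\omega_{2l-1}=|\lambda_l|$ for $1\le l\le L$, and set the remaining frequencies and amplitudes to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:code}]
(a) The number $v_b(m)$ is the value at $1/b$ of the $m$th Chebyshev polynomial, which has integer coefficients and leading coefficient $2^{m-1}$. Thus $a_m=b^mv_b(m)$ is an integer not divisible by $b$. Let $\lambda=\sum_{j=1}^Jd_jb^{j-1}$ with digits $0\le d_j<b$. Then
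\[
\lambda v_b(m)\equiv v_b(m)\sum_{j<m}d_jb^{j-1}+\frac{d_ma_m}{b}\pmod1 .
\]
As $d_m$ varies, the last term runs through all multiples of $1/b$ modulo $1$. We can therefore choose $d_1,d_2,\dots$ in turn so that $\dist(\lambda v_b(m)-t_m,\Z)\le1/(2b)$. If $t_m=0$ for $m<a$, we take $d_m=0$ for those $m$.

(b) Apply (a) with $\cos(2\pi t_m)=u(m)$. This gives $\lambda_1$ with $|u(m)-\cos(2\pi\lambda_1v_b(m))|\le1/2$. Double the remainder and repeat.

(c) Apply Lemma \ref{lem:smooth} to $S(t)=\exp(i\theta(\lfloor t\rfloor+d))$ with $\theta=\arccos(1/b)$, and take $V=\re S_L$.
\end{proof}

\section{Sharp Approximation Theorem for Two-layer Networks}

Let $n\ge2$, $s>0$ and $r=\lceil s\rceil-1$. The H\"older ball $\cH^s$ consists of the real functions $f\in C^r(I^n)$ such that $|\partial^\beta f|\le1$ for $|\beta|\le r$ and
\[
|\partial^\beta f(x)-\partial^\beta f(x')|\le|x-x'|_\infty^{s-r}\qquad\text{for }|\beta|=r.
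\]
For continuous $f$, let $\Omega(f,\delta)=\sup\{|f(x)-f(x')|:|x-x'|_\infty\le\delta\}$.

Denote by $\cS(Q,N,M)$ the set of functions \eqref{eq:net} with arbitrary real parameters. Let $\cS_W$ be the union of these sets over all $Q,N,M$ whose parameter count $(nQ+2)(N+1)+(Q+2)(M+1)$ is at most $W$. Fix $0<\alpha\le\pi/2$. We say that a network has \emph{standard phases} if, as in \cite{gnrr},
\[
\varphi_k=\frac{k\alpha}{N+1},\qquad\gamma_j=\frac{j\alpha}{M+1}.
\]
From now on, the positive constants $c$, $C$, $C_0$ and those in $O(\cdot)$ depend only on $n$ and $s$. The values of $c$ and $C$ may change between occurrences.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $s>0$.
\begin{enumerate}
\item[(a)] Let $K\ge2$, $N\ge C_0K$ and $M\ge C_0K^{n-1}$ be integers. For every $f\in\cH^s$ there is $F\in\cS((2n+1)^2,N,M)$, with standard phases and all $\nu_j\in[0,2\pi]$, such that
\[
\|f-F\|_\infty\le CK^{-s}.
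\]
The hidden nodes $y_q$ do not depend on $f$. For an arbitrary $f\in C(I^n)$, the same statement holds with error $C\,\Omega(f,1/K)$.
\item[(b)] For every integer $T\ge1$ there is $f\in\cH^s$ such that
\[
\|f-F\|_{L^1(I^n)}\ge cT^{-s/(n-1)}
\]
for all $Q,N,M$ with $Q(M+1)\le T$ and all $F\in\cS(Q,N,M)$.
\end{enumerate}
Consequently, for all sufficiently large $W$,
\begin{equation}\label{eq:rate}
cW^{-s/(n-1)}\le\sup_{f\in\cH^s}\ \inf_{F\in\cS_W}\|f-F\|\le CW^{-s/(n-1)}
\end{equation}
in the uniform norm, in $L^1$, and in every Lebesgue norm between them.
\end{theorem}

The proof of (a) uses four lemmas. The first two approximate $f$ using a single hidden node that is an exact staircase. A smoothed staircase fails near its jumps, so, following Kolmogorov, we use several shifted copies. The last two lemmas switch each copy off where it fails, without adding a layer.

Put
\[
G=2n+1,\quad \tau=\frac1{4G},\quad J=K+1,\quad R=K^{s+1},\quad\sigma_g=\frac{2g+1}{2G}\quad(0\le g<G).
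\]
Fix $3n+1$ distinct primes, all at least $11$. Call $2n$ of them $b_1,\dots,b_n,b_1',\dots,b_n'$. For each of the other $n+1$ primes, take its least power that is at least $R^2$, and call these powers $H_0,\dots,H_n$.

For a fixed $g$ and $x\in I^n$, define the integers
\[
m_p=\lfloor Kx_p+\sigma_g\rfloor+1,\qquad l_p=\lfloor Rx_p+\sigma_g\rfloor\quad(1\le p\le n),\qquad l_0=m_1 .
\]
Each $m_p$ takes exactly the values $1,\dots,J$. The staircase node is
\begin{equation}\label{eq:Y}
Y_g(x)=\sum_{p=1}^nv_{b_p}(m_p)+\sum_{p=1}^nv_{b_p'}(J+1-m_p)+\sum_{p=0}^n\frac{l_p}{H_p}.
\end{equation}
Each summand depends on one coordinate only. The denominators of the summands divide the pairwise coprime numbers $b_p^J$, $(b_p')^J$ and $H_p$, respectively. If $P$ is the product of these numbers, then
\begin{equation}\label{eq:P}
PY_g(x)\in\Z,\qquad11^K\le P\le\exp(CK).
\end{equation}

We call $e(\mu Y_g)$, with $\mu\in\Z$, a \emph{character}. If $U$ is a summand of \eqref{eq:Y} and $\lambda\in\Z$, then $e(\lambda U)$ is a character. Indeed, the Chinese remainder theorem gives $\mu$ congruent to $\lambda$ for the modulus belonging to $U$, and to $0$ for the other moduli. (Fan et al.\ \cite{fan} also use that theorem for encoding, in networks with floor activations.)

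A \emph{character sum} $\sum_{j=1}^Lc_je(\mu_jY_g)$ has \emph{length} $L$ and \emph{weight} $\sum_j|c_j|$. Characters are closed under products and conjugation, so length and weight are subadditive and submultiplicative. Since $K\ge2$, constant factors can be absorbed into bounds of the form $K^C$.

\begin{lemma}\label{lem:blocks}
Let $\kappa\ge1$ be an integer. The following hold on all of $I^n$.
\begin{enumerate}
\item[(i)] If $u:\{1,\dots,J\}\to[-1,1]$, then $u(m_1)$ is within $2^{-\kappa}$ of a character sum of length $2\kappa$ and weight at most $2$.
\item[(ii)] Let $1\le p\le n$ and $\Delta=\{a,a+1,\dots,a'\}\subset\{1,\dots,J\}$. Some character sum of length $(\kappa+1)^2$ and weight at most $2^{\kappa+1}$ is exactly $0$ when $m_p\notin\Delta$, and is within $2^{-\kappa}$ of $1$ when $m_p\in\Delta$.
\item[(iii)] Each of $m_1,Kx_1,\dots,Kx_n$ is within $CK^{-s}$ of a character sum of length $2$ and weight at most $K^C$.
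\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Theorem \ref{thm:code}(b).

For (ii), Theorem \ref{thm:code}(a) gives a character $z=e(\lambda v_{b_p}(m_p))$ with $z=1$ for $m_p<a$ and $|z+1|\le\pi/11$ for $m_p\ge a$. Applied to the reversed index $J+1-m_p$ and the prime $b_p'$, it gives a character $z'$ with $z'=1$ for $m_p>a'$ and $|z'+1|\le\pi/11$ for $m_p\le a'$. The function $Z=(1-z)(1-z')/4$ vanishes for $m_p\notin\Delta$. For $m_p\in\Delta$ it satisfies
\[
|1-Z|\le(1+\pi/22)^2-1<1/2.
\]
Take $1-(1-Z)^\kappa$. The bounds on length and weight follow from $1-Z=(3+z+z'-zz')/4$.

For (iii), we have $0\le l_p\le2R$ and $R^2\le H_p\le CR^2$, so
\[
\Big|\frac{H_p}{2\pi}\sin\frac{2\pi l_p}{H_p}-l_p\Big|\le\frac{Cl_p^3}{H_p^2}\le\frac CR .
\]
It remains to use $l_0=m_1$ and $|Kl_p/R-Kx_p|\le K/R=K^{-s}$ for $p\ge1$.
\end{proof}

The next lemma is where one dimension is saved: all the dependence on $m_1$ goes into the frequencies. To avoid a logarithmic loss, we assign a different precision to each scale, a device familiar from entropy estimates and used for ReLU networks in \cite{siegel}.

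\begin{lemma}\label{lem:ideal}
For every $f\in\cH^s$ and every $g$, there is a character sum $\Phi_g$ of length at most $CK^{n-1}$ and weight at most $K^C$ such that $|f-\Phi_g|\le CK^{-s}$ on $I^n$.
\end{lemma}

\begin{proof}
Let $k_*=\lceil\log_2J\rceil$ and $\delta_k=2^k/K$, so that $1\le\delta_{k_*}\le3$. For $0\le k\le k_*$, a \emph{block} of level $k$ is a nonempty set of the form $\{j2^k+1,\dots,(j+1)2^k\}\cap\{1,\dots,J\}$. There are at most $3J2^{-k}$ such blocks. A \emph{box} of level $k$ is a set
\[
\{x\in I^n:m_p\in\Delta_p\text{ for all }p\},
\]
where the $\Delta_p$ are blocks of level $k$. These boxes have sides at most $\delta_k$, and they form nested partitions of $I^n$.

On each box of level $k$, let $f_k$ be the Taylor polynomial of $f$ of degree $r$ at some point of the box. On that box,
\begin{equation}\label{eq:taylor}
|\partial^\beta(f-f_k)|\le C\delta_k^{s-|\beta|},\qquad|\beta|\le r.
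\end{equation}
Set $f_{k_*+1}=0$ and $d_k=f_k-f_{k+1}$, so that $f_0=\sum_{k=0}^{k_*}d_k$. On a box of level $k$, the function $d_k$ is a polynomial of degree at most $r$ with $|\partial^\beta d_k|\le C\delta_k^{s-|\beta|}$. For $k<k_*$ this follows from \eqref{eq:taylor}, and for $k=k_*$ from $1\le\delta_{k_*}\le3$. By Taylor's formula, this polynomial obeys the same bounds, with a larger $C$, within distance $2\delta_k$ of the box.

For a tuple $\Delta=(\Delta_2,\dots,\Delta_n)$ of blocks of level $k$, put $a_p=\min\Delta_p$ and
\[
u_1=Kx_1-m_1,\qquad u_p=2^{-k}(Kx_p-a_p)\quad(2\le p\le n).
\]
All of $u_1,\dots,u_n$ lie in $[-2,2]$ when $m_p\in\Delta_p$ for every $p\ge2$. For each value of $m_1$, expand the corresponding polynomial about $(m_1,a_2,\dots,a_n)/K$. This gives
\begin{equation}\label{eq:dk}
d_k(x)=\sum_\Delta\sum_{|\beta|\le r}c_{\Delta,\beta}(m_1)\,u^\beta\prod_{p=2}^n\mathbf 1[m_p\in\Delta_p],
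\qquad|c_{\Delta,\beta}|\le C\delta_k^s .
\end{equation}

Let $\kappa=\lceil(s+1)(k+1)\rceil$. In \eqref{eq:dk}, replace the coefficients (after scaling), the indicators and the variables $u_p$ by the character sums from parts (i), (ii) and (iii) of Lemma \ref{lem:blocks}. Call the result $\widetilde d_k$. The approximate indicators vanish exactly outside their blocks, so only one $\Delta$ contributes at each $x$. Therefore
\[
|d_k-\widetilde d_k|\le C\delta_k^s(2^{-\kappa}+K^{-s})\le CK^{-s}(2^{-k}+\delta_k^s).
\]
Since $\sum_{k\le k_*}\delta_k^s\le C$, the sum $\Phi_g=\sum_k\widetilde d_k$ is within $CK^{-s}$ of $f_0$, and hence of $f$.

Each pair $(\Delta,\beta)$ contributes length at most $2\kappa\cdot4^r(\kappa+1)^{2n-2}$. Because $n\ge2$, the total length is at most
\[
C\sum_{k\ge0}(K2^{-k})^{n-1}(k+1)^{2n-1}\le CK^{n-1}.
\]
Finally, $2^\kappa\le K^C$. Thus $\Phi_g$ is a sum of at most $CK^{n-1}$ products of boundedly many factors, each of weight at most $K^C$. This bounds its weight.
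\end{proof}

We now construct a signed partition of unity made of products, and then show how a few sinusoids multiply. Both lemmas extract a coefficient of a polynomial from its values, in the spirit of Ben-Or's interpolation trick for arithmetic circuits (see \cite{nw}).

Call $t$ \emph{$g$-regular} if both $Kt+\sigma_g$ and $Rt+\sigma_g$ are at distance at least $\tau$ from $\Z$. A point of $I^n$ is $g$-regular if all its coordinates are.

\begin{lemma}\label{lem:cut}
Let $w_g=(-1)^g\binom{2n}{g}/(2n)!$. There are sinusoidal sums $\chi_0,\dots,\chi_{2n}$, bounded in absolute value by $4n^2$, such that
\begin{equation}\label{eq:unity}
\sum_{g=0}^{2n}w_g\prod_{p=1}^n\chi_g(x_p)=1\qquad\text{for all }x,
\end{equation}
and $|\chi_g(t)|\le C\rho^{\sqrt K}$ whenever $t$ is not $g$-regular. Every real polynomial of degree at most $n$ in $\chi_g$ is a sinusoidal sum of length at most $CK$.
\end{lemma}

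\begin{proof}
The function $\Gamma(t)=\lfloor G\{-t\}\rfloor$ is $1$-periodic, with values in $[0,2n]$. If $\dist(t+\sigma_g,\Z)<\tau$, then $\Gamma=g$ on $(t-\tau,t+\tau)$. Let $\ell=\lceil\sqrt K\rceil$, let $\Gamma_\ell=\Gamma*k_\ell$, and put
\[
\chi_g(t)=\big(g-\Gamma_\ell(Kt)\big)\big(g-\Gamma_\ell(Rt)\big).
\]
Both bounds on $\chi_g$ follow from $0\le\Gamma_\ell\le2n$ and Lemma \ref{lem:smooth}. For fixed $x$, the product $\prod_p\chi_g(x_p)$ is a monic polynomial of degree $2n$ in $g$. Its finite difference of order $2n$ equals $(2n)!$, which is \eqref{eq:unity}. A polynomial of degree at most $n$ in $\chi_g$ involves only the frequencies $2\pi(jK+j'R)$ with integers $|j|,|j'|\le n\ell$, and there are at most $CK$ of these.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\zeta=e(1/G)$ and $0<\varepsilon\le1$. For $0\le h\le2n$, define the real polynomial
\[
\Theta_h(a)=2\sum_{k=1}^n\frac{(-\varepsilon a)^k}{k}\sin\frac{2\pi hk}{G}.
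\]
Then for all $a_1,\dots,a_n\in[-4n^2,4n^2]$,
\[
\bigg|\frac1{G\varepsilon^n}\sum_{h=0}^{2n}\zeta^{hn}\exp\Big(i\sum_{p=1}^n\Theta_h(a_p)\Big)-\prod_{p=1}^na_p\bigg|\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon\le1/(8n^2)$, since otherwise it suffices to enlarge $C$. For $z=\zeta^h$, the series of the logarithm gives
\[
i\Theta_h(a_p)=\log(1+\varepsilon a_p/z)-\log(1+\varepsilon a_pz)+O(\varepsilon^{n+1}).
\]
Hence
\[
\exp\Big(i\sum_p\Theta_h(a_p)\Big)=\prod_{p=1}^n\frac{1+\varepsilon a_p/z}{1+\varepsilon a_pz}+O(\varepsilon^{n+1})
=\sum_{k=0}^n\varepsilon^kE_k(z)+O(\varepsilon^{n+1}),
\]
where $E_k$ is a Laurent polynomial with exponents in $[-k,k]$ and coefficients independent of $h$. The coefficient of $z^{-n}$ in $E_n$ is $\prod_pa_p$. After multiplication by $z^n$, all exponents lie in $[0,2n]$, and the exponent $0$ comes only from this term. Averaging over the roots of unity of order $G=2n+1$ removes every other exponent.
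\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We first smooth $Y_g$. For the summands containing $v_b$, use Theorem \ref{thm:code}(c); since $v_b$ is even, this covers the reversed index too. For the other summands, write $\lfloor t\rfloor=t-\{t\}$ and apply Lemma \ref{lem:smooth} to $\{t\}$. In the linear terms that remain, replace $x_p$ by $\sin(\eta x_p)/\eta$ with $0<\eta\le1$. By \eqref{eq:P}, a suitable $L\le CK$ and a small $\eta$ give a function $\widetilde Y_g$ such that
\begin{equation}\label{eq:Ytilde}
|\widetilde Y_g(x)-Y_g(x)|\le P^{-3}\qquad\text{at every $g$-regular }x\in I^n.
\end{equation}
It is a sum of $n$ sinusoidal sums of length at most $CK$, one in each coordinate.

Write $\Phi_g=\sum_jc_{gj}e(\mu_{gj}Y_g)$ for the sum in Lemma \ref{lem:ideal}. By \eqref{eq:P}, only the residue of $\mu_{gj}$ modulo $P$ matters, so we may assume that
\begin{equation}\label{eq:mu}
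P^2\le\mu_{gj}<P^2+P.
\end{equation}
Put $\widetilde\Phi_g=\sum_jc_{gj}e(\mu_{gj}\widetilde Y_g)$. Then $|\widetilde\Phi_g|\le K^C$ everywhere, and \eqref{eq:Ytilde} gives
\begin{equation}\label{eq:regular}
|\widetilde\Phi_g(x)-f(x)|\le CK^{-s}+K^C/P\qquad\text{at every $g$-regular }x.
\end{equation}

Take $\varepsilon=P^{-1/(n+1)}$ in Lemma \ref{lem:prod}. For $0\le g,h\le2n$, define
\begin{align}
y_{gh}(x)&=\widetilde Y_g(x)+\frac1{2\pi P^2}\sum_{p=1}^n\Theta_h(\chi_g(x_p)),\label{eq:nodes}\\
F(x)&=\re\sum_{g,h}\frac{w_g\zeta^{hn}}{G\varepsilon^n}\sum_jc_{gj}\,e\big(\mu_{gj}y_{gh}(x)\big).\label{eq:F}
\end{align}
By \eqref{eq:mu}, $\mu_{gj}/P^2=1+O(1/P)$. Since $|\Theta_h(\chi_g)|\le C$, it follows that
\[
e(\mu_{gj}y_{gh})=e(\mu_{gj}\widetilde Y_g)\Big[\exp\Big(i\sum_p\Theta_h(\chi_g(x_p))\Big)+O(1/P)\Big].
\]
Insert this into \eqref{eq:F} and sum over $h$ using Lemma \ref{lem:prod}, noting that $\varepsilon^{-n}/P=\varepsilon$. Together with \eqref{eq:unity}, this yields
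\[
F(x)-f(x)=\re\sum_gw_g\big(\widetilde\Phi_g(x)-f(x)\big)\prod_p\chi_g(x_p)+O(K^C\varepsilon).
\]
If $x$ is $g$-regular, the $g$th term is controlled by \eqref{eq:regular}. Otherwise Lemma \ref{lem:cut} bounds it by $K^C\rho^{\sqrt K}$. Since $P\ge11^K$, we conclude that
\[
\|F-f\|_\infty\le CK^{-s}+K^C\big(P^{-1/(n+1)}+\rho^{\sqrt K}\big)\le CK^{-s}.
\]

To put $F$ in the form \eqref{eq:net}, take the $G^2$ functions $2P^2y_{gh}$ as hidden nodes. They do not depend on $f$. Their inner functions use at most $CK$ frequencies in total. The outer functions use at most $CK^{n-1}$ frequencies in total, namely the numbers $\pi\mu_{gj}/P^2\in[\pi,2\pi]$. Apply Lemma \ref{lem:phase} to the combined list of frequencies of each layer. This gives shared frequencies and standard phases.

Finally, let $f$ be continuous, write $\Omega=\Omega(f,1/K)$, and put
\[
f^*(x)=\min_{x'\in I^n}\big(f(x')+K\Omega|x-x'|_\infty\big).
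\]
This function is $K\Omega$-Lipschitz. It satisfies $f-\Omega\le f^*\le f$, because $|f(x)-f(x')|\le\Omega(1+K|x-x'|_\infty)$. Thus $f^*$ is a constant plus $K\Omega$ times an element of $\cH^1$. Apply the case $s=1$ to that element, and represent the constant by an additional outer frequency $0$. The total error is at most $C\Omega$.
\end{proof}

The lower bound rests on the fact that the exponential of a sum is a product. Each outer sinusoid is therefore the imaginary part of a tensor of rank one, which connects the problem to multilinear approximation \cite{bt}. We then count sign patterns, as in the lower bounds for ridge functions \cite{maiorov}. We use Warren's theorem \cite{warren}: if $D\ge V$, then $D$ real polynomials of degree at most $n$ in $V$ variables take at most $(4\mathrm enD/V)^V\le(11nD/V)^V$ sign vectors in $\{-1,1\}^D$.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
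Choose $\Lambda\ge1$ such that $\log(11n\lambda)<\lambda/8$ for all $\lambda\ge\Lambda$. Put
\[
K=\lceil(3n\Lambda T)^{1/(n-1)}\rceil,\qquad D=K^n,\qquad V=2nKT+1 ,
\]
so that $D/V\ge K^{n-1}/(3nT)\ge\Lambda$. Let $m$ range over $\{0,\dots,K-1\}^n$. For a network $F$ with $Q(M+1)\le T$ and an offset $u\in I^n$, there are complex numbers $z_{j,p,k}$ such that
\[
F\Big(\frac{m+u}K\Big)=\im\sum_{j=1}^T\prod_{p=1}^nz_{j,p,m_p}\qquad\text{for all }m.
\]
Here the outer amplitudes and phases are absorbed into the factors with $p=1$. The right sides are $D$ fixed polynomials of degree $n$ in the $2nKT$ real and imaginary parts of the $z_{j,p,k}$.

Give $0$ the sign $+1$. Adding one more variable to all the polynomials, and taking it small and positive, makes every sign strict without changing it. By Warren's theorem, all networks $F$ and all offsets $u$ together produce fewer than $\exp(D/8)$ sign vectors. By Hoeffding's inequality, a uniformly random sign vector differs from a given one in at most $D/4$ places with probability at most $\exp(-D/8)$. Hence some $(\xi_m)\in\{-1,1\}^D$ differs from each of these vectors in more than $D/4$ places.

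Fix a nonzero smooth function $\psi\ge0$ supported in $(0,1)^n$, and let
\[
f(x)=c_1K^{-s}\sum_m\xi_m\psi(Kx-m).
\]
Its derivatives of order $j\le r+1$ are $O(c_1K^{j-s})$. Since $\min(K^{r-s},K^{r+1-s}\delta)\le\delta^{s-r}$ for $\delta>0$, we have $f\in\cH^s$ for a small $c_1=c_1(n,s)$. Wherever the sign of $F((m+u)/K)$ differs from $\xi_m$, the error is at least $c_1K^{-s}\psi(u)$. Therefore
\[
\|f-F\|_{L^1}=K^{-n}\int_{I^n}\sum_m\Big|(f-F)\Big(\frac{m+u}K\Big)\Big|\,du
\ge\frac{c_1}4K^{-s}\int\psi\ge cT^{-s/(n-1)}.
\]

Taking $T=W$ gives the lower bound in \eqref{eq:rate}. The upper bound follows from (a), where the smallest admissible $N$ and $M$ give at most $CK^{n-1}$ parameters.
\end{proof}

\section{Bounded Frequencies and Narrow Networks}

The two-layer theorem of \cite{gnrr} places no restriction on frequencies, and Theorem \ref{thm:main} uses large ones in the first layer. The one-variable theorem of \cite{gnrr} keeps them in $[0,2\pi]$. For $n\ge3$, this restriction does not change the rate.

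\begin{theorem}\label{thm:bounded}
Let $n\ge2$, $s>0$ and $Q=(2n+1)^2\binom{n+r}{n}$. Let $K\ge2$, $N\ge C_0K^2$ and $M\ge C_0K^{n-1}$ be integers. For every $f\in\cH^s$ there is $F\in\cS(Q,N,M)$, with standard phases and all $\omega_k,\nu_j\in[0,2\pi]$, such that $\|f-F\|_\infty\le CK^{-s}$. For $n\ge3$, these networks attain the order \eqref{eq:rate}.
\end{theorem}

\begin{proof}
Delete the summands $l_p/H_p$ with $p\ge1$ from \eqref{eq:Y}, keeping $P$ unchanged. They were used only to approximate the coordinates $x_p$. In the proof of Lemma \ref{lem:ideal}, leave these coordinates as they are and expand the result in monomials. This gives
\[
\Big|f(x)-\sum_{|\beta|\le r}x^\beta\Phi_{g\beta}(x)\Big|\le CK^{-s},
\]
where each $\Phi_{g\beta}$ is a character sum of length at most $CK^{n-1}$ and weight at most $K^C$.

Replace $R$ by $K$ in Lemma \ref{lem:cut} and in the definition of regular points. For each pair $(g,\beta)$, form $G$ nodes $y_{g\beta h}$ by \eqref{eq:nodes}, with $x_p^{\beta_p}\chi_g(x_p)$ in place of $\chi_g(x_p)$. Define $F$ by \eqref{eq:F}, using the terms of $\Phi_{g\beta}$ and summing also over $\beta$. Lemma \ref{lem:prod} now produces the factor $x^\beta\prod_p\chi_g(x_p)$, and the same estimates give $\|f-F\|_\infty\le CK^{-s}$. There are $Q$ nodes.

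It remains to lower the inner frequencies. Each smoothed function in the construction has the form $S_L(Kt+\sigma)$ or its real part, with $L\le CK$, $\sup|S|\le C$ and $\sigma$ real. By Lemma \ref{lem:smooth}, it extends to an entire function of $t$ bounded by $C(2L+1)\exp(4\pi LK)$ on the disc $|t|\le2$. Each inner function of $y_{g\beta h}$ is a polynomial of bounded degree, with coefficients at most $K^C$, in boundedly many such functions, $t$ and $\sin(\eta t)/\eta$. It is therefore entire and bounded by $\exp(CK^2)$ on that disc.

By Cauchy's estimates, its Taylor polynomial of degree $D$ has error at most $\exp(CK^2)2^{-D}$ on $[0,1]$. This is at most $P^{-4}$ for some $D\le CK^2$. In all these polynomials, substitute $\sin(\eta't)/\eta'$ for $t$, with a sufficiently small $\eta'\in(0,1/D]$. We obtain sinusoidal sums with frequencies $0,\eta',\dots,D\eta'\in[0,1]$ and error at most $2P^{-4}$. Using them as inner functions changes $F$ by at most $K^C\varepsilon^{-n}P^2P^{-4}\le K^C/P$. Rescale the nodes and apply Lemma \ref{lem:phase} as before. For $n\ge3$, the parameter count is $O(K^2+K^{n-1})=O(K^{n-1})$.
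\end{proof}

In two variables we can use fewer than the $2n+1=5$ hidden nodes of \cite{gnrr}.

\begin{theorem}\label{thm:four}
Let $n=2$, and let $K\ge2$, $N\ge C_0K$ and $M\ge C_0K\log K$ be integers. For every $f\in C(I^2)$ there is $F\in\cS(4,N,M)$ with standard phases such that
\[
\|f-F\|_\infty\le C\,\Omega(f,1/K).
\]
For $0<s\le1$, the worst-case error on $\cH^s$ with four or five hidden nodes and $W$ parameters thus lies between $cW^{-s}$ and $C(W/\log W)^{-s}$ for large $W$.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{thm:main}(a), it suffices to obtain the error $O(1/K)$ for $f\in\cH^1$. Put $\sigma_0=1/4$, $\sigma_1=3/4$, $\tau=1/8$, $v=v_{11}$ and $P=11^{K+1}$.

For $1\le m\le K+1$, extend $f((m-1)/K,\cdot)$ to an even $2$-periodic function, which is $1$-Lipschitz. By Jackson's theorem, it is within $C/K$ of a trigonometric polynomial $\sum_{|k|\le K}a_k(m)e(kx_2/2)$, and then $|a_k(m)|\le C$. Apply Theorem \ref{thm:code}(b), after scaling, to the real and imaginary parts of each $a_k$, with $\kappa=\lceil2\log_2K\rceil$. For $g\in\{0,1\}$ and $m=\lfloor Kx_1+\sigma_g\rfloor+1$, we have $|x_1-(m-1)/K|\le1/K$, and so
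\[
f(x)=\sum_jc_j\,e\big(\lambda_jv(m)+k_jx_2/2\big)+O(1/K).
\]
There are at most $CK\log K$ terms, with $\sum_j|c_j|\le CK$ and $|k_j|\le K$. Since $Pv(m)\in\Z$, we may take $1\le\lambda_j\le P$.

Set $\mu_j=\lambda_j+k_jP^2$, which is nonzero, and define
\[
Y_g(x)=v(m)+\frac{x_2}{2P^2},\qquad\Psi(y)=\re\sum_j\frac{c_j}{2\pi i\mu_j}\,e(\mu_jy).
\]
Modulo $1$, we have $\mu_jY_g=\lambda_jv(m)+k_jx_2/2+O(1/P)$. Hence $\Psi'(Y_g)=f+O(1/K)$. Moreover, $|\Psi'|\le CK$ and $|\Psi''|\le CK^2P^2$ on $\R$.

Smooth $Y_g$ as in \eqref{eq:Ytilde}, using sinusoidal sums of length at most $CK$. Then $\Psi'(\widetilde Y_g)=f+O(1/K)$ whenever $\dist(Kx_1+\sigma_g,\Z)\ge\tau$. Let $\Gamma(t)=\lfloor2\{-t\}\rfloor$, $\chi_0=\Gamma_K(Kx_1)$ and $\chi_1=1-\chi_0$. These cutoffs lie in $[0,1]$. By Lemma \ref{lem:smooth}, $\chi_g\le C\rho^K$ whenever $\dist(Kx_1+\sigma_g,\Z)<\tau$. Consequently, on all of $I^2$,
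\[
\chi_0\Psi'(\widetilde Y_0)+\chi_1\Psi'(\widetilde Y_1)=f+O(1/K).
\]
The left side is the uniform limit, as $\varepsilon\to0$, of
\[
\frac1\varepsilon\sum_{g=0}^1\Big(\Psi(\widetilde Y_g+\varepsilon\chi_g)-\Psi(\widetilde Y_g)\Big).
\]
By Lemma \ref{lem:phase}, this is a network in $\cS(4,N,M)$ with standard phases. The last assertion follows from $\Omega(f,\delta)\le\delta^s$ for $f\in\cH^s$, together with Theorem \ref{thm:main}(b).
\end{proof}

\section{Discussion}

Learnable frequencies save exactly one dimension in a two-layer sinusoidal KAN. One outer frequency can store a whole row of a $K\times\dots\times K$ table of data. Up to a constant factor it can store no more, because an outer sinusoid comes from a tensor of rank one. The lower bound uses nothing about the inner functions, so no other choice of first layer can remove the curse of dimensionality. The same exponent occurs for sums of arbitrary ridge functions \cite{maiorov}, where each term contains a free function of one variable.

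The gain is measured in real parameters, and it requires high precision. In Theorem \ref{thm:main}(a), each of the $O(K^{n-1})$ outer frequencies is an integer multiple of $\pi/P^2$ and carries $O(K)$ bits. The total of $O(K^n)$ bits agrees with the metric entropy of $\cH^s$ at accuracy $K^{-s}$. The amplitudes may be exponentially large in $K$, and we make no claim about training or fixed-precision arithmetic.

One question about the width remains open. The lower bound covers the width $2n+1$ of \cite{gnrr}, but the matching upper bound uses $(2n+1)^2$ nodes. Theorem \ref{thm:four} closes this gap, up to a logarithm, only for $n=2$ and $s\le1$. We do not know whether $2n+1$ nodes attain the optimal exponent in the other cases.

\section{Conclusion}

We have turned the density result for two-layer sinusoidal KANs into matching upper and lower bounds. In every dimension $n\ge2$ and for every smoothness $s>0$, the optimal error with $W$ parameters has order $W^{-s/(n-1)}$. It is attained in the uniform norm with the sine as the only activation, linearly spaced phases, and a number of hidden nodes that depends only on $n$.

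\end{document}
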